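# Random Contractions and Sampling for Overlapping Hedges

Claude

*Autonomous unpublished manuscript*

## Abstract

A hedge is a group of edges that fail together. Known results on hedge connectivity need the hedges to be disjoint. We ask what remains true when each edge lies in up to $f$ unweighted hedges and fails as soon as one of them does. Let $k$ be the least number of hedges whose failure disconnects an $n$-vertex graph. For fixed $f$ and $\epsilon>0$, we show that there are at most $(f+\epsilon)^k n^{O(1)}$ such minimum sets, and we find one in randomized time $(f+\epsilon)^k$ times a polynomial. For every $f\ge2$ the base $f$ is optimal, unconditionally for the count and under the randomized Strong Exponential Time Hypothesis for the running time. Next, we let hedges survive independently with probability $p$. We show that the graph is disconnected with probability at most $(n-1)(1-p^f)^{k/2}$, which gives the exact worst-case threshold. When $kp^f$ exceeds a large multiple of $\log n$, the hedge connectivity of the sample is at least $(1-\epsilon)kp^f$ with high probability, provided that $f\le2$ or $p$ is small.

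## 1 Introduction

In this paper, we study the connectivity of graphs whose edges have several causes of failure. Consider an $n$-vertex multigraph with a collection of edge sets called *hedges*. When a hedge fails, all its edges disappear. A *hedge-cut* is a set of hedges whose failure disconnects the graph. A *min-hedge-cut* is a smallest such set, and its size $k$ is the *hedge connectivity*. The hedges have *overlap* $f$ if no edge lies in more than $f$ of them. Hedges are unweighted throughout.

Overlap arises naturally, since a link may depend on a duct, a power supply and a line card, each shared with different links. Ghaffari, Karger and Panigrahi [11] developed contraction and sampling for disjoint hedges, the case $f=1$. They remarked that overlap can be removed by subdividing each edge into a path with one edge per hedge. As Xu and Faragó [18] noticed, this changes the connectivity, because two hedges suffice to isolate a subdivision vertex. The difference is substantial. On two vertices, overlap 2 is already the vertex cover problem, and overlap $f$ is the hitting set problem for sets of size at most $f$.

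So some dependence on $k$ and $f$ is unavoidable, even for a single cut. Our question concerns the cost of having exponentially many cuts. For disjoint hedges this cost is small. *Is it still small when hedges overlap?* The contraction argument for disjoint hedges breaks down at its first step: a surviving hedge need not contract anything, since each of its edges may be waiting for a different second hedge.

We show that the answer is nevertheless yes. Write $L$ for the input size. For fixed $f$ and $\epsilon>0$, we give a randomized algorithm that finds a min-hedge-cut in time $(f+\epsilon)^kL^{O(1)}$, and we bound the number of min-hedge-cuts by $(f+\epsilon)^kn^{O(1)}$. The exponents depend on $f$ and $\epsilon$. Another setting of the parameters gives time $(2f^2)^{2k}L^{O(1)}$ with an absolute exponent, so the problem is fixed-parameter tractable in $k+f$. For every $f\ge 2$, time $(f-\epsilon)^kL^{O(1)}$ would refute the randomized Strong Exponential Time Hypothesis (SETH). We also give an $(f+\epsilon)$-approximation for fixed $f$ and $\epsilon$, in time $\exp(O(k^{1-1/f}\log^{1/f}n))\,L^{O(1)}$.

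We then consider random sampling. If hedges survive independently with probability $p$, an edge in $f$ hedges survives with probability $p^f$, but the edges can be heavily dependent. We show that this dependence does not raise the worst-case threshold for connectivity, which is attained by a cycle with independent edges. We also bound the connectivity that remains. When $kp^f$ is a large enough multiple of $\log n$, depending on $f$ and $\epsilon$, it is at least $(1-\epsilon)kp^f$ for $f\le2$ with high probability. For $f\ge3$ we lose a further factor $1+(f-1)p^f$, which tends to 1 as $p\to0$. As an application, vertex sampling in a $k$-vertex-connected graph leaves vertex connectivity at least $(1-\epsilon)kp^2$ under the same condition on $kp^2$.

The upper bounds all come from one inequality. Measure time by $s=-\ln(1-p^f)$. Then the components of the sample merge, on average, at least as fast as the standard estimate for disjoint hedges guarantees. This holds even if the average is biased by an arbitrary increasing function of the sample, and that freedom lets the costs of successive contractions telescope.

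**1.1 Related Work.** Random contraction and cut sampling in graphs are due to Karger [15, 16], and the extremal role of the cycle in reliability goes back to Lomonosov and Polesskii [17]. For disjoint hedges, Ghaffari, Karger and Panigrahi [11] gave an approximation scheme and an $n^{O(\log k)}$-time exact algorithm. Chandrasekaran, Xu and Yu [4] treated partitions into more parts. Jaffke et al. [14] ruled out polynomial time under the Exponential Time Hypothesis. Closest to our algorithm is the work of Fomin et al. [10], who combined contraction with branching to obtain time $\binom{O(\log n)+k}{k}L^{O(1)}$. This is $(1+\epsilon)^kL^{O(1)}$, so the case $f=1$ of our Theorem 3.1 is theirs.

Overlapping hedges are known in networking as shared risk groups [7]. Faragó [8] proved the global problem **NP**-hard. The substitute reduction in [18] merges hedges that share an edge, and so describes a different model, in which failure spreads between hedges. Subdivision is valid for $s$-$t$ cuts, where it yields polynomial approximation factors [19], but that problem is $W[2]$-hard in the number of hedges removed [9]. We know of no earlier fixed-parameter algorithm for the global problem with any $f\ge2$.

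For disjoint hedges, [11] showed that sampling preserves the min-hedge-cut when $kp=\Omega(\epsilon^{-3}\log^2n)$, and asked whether the second logarithm is needed. Chandrasekaran et al. [3] removed it for the event that the sample is connected. Theorem 4.2 removes it for the value of the min-hedge-cut. For vertex sampling, Censor-Hillel et al. [1], improving on [2], proved that the remaining connectivity is $\Omega(kp^2)$. Christoph, Hunter and Sudakov [6] gave another proof by thinning and sprinkling. The sharp constant for vertex connectivity under *edge* sampling was obtained in [20].

We borrow several ideas. Cut representatives come from [11]. Deleting a small separator by subsampling is the thinning step of [6]. Joining the vertices of a dominating set through two intermediate vertices comes from [2]. Forcing one choice per group of hedges by adding spanning subgraphs appears, in a different form, in [14].

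**Roadmap.** Section 2 proves the merging inequality and uses it to find representatives. The algorithms and the counting bound appear in Section 3, and random sampling in Section 4. Section 5 gives the lower bound.

## 2 Representatives for Overlapping Hedges

A hedge graph $G$ consists of a multigraph on a set $V$ of $n$ vertices, a set $H$ of hedges, and a set $H(e)\subseteq H$ of size at most $f$ for each edge $e$. We allow $H(e)=\emptyset$, in which case $e$ never fails. The hedge graph $G-C$ is obtained by deleting the hedges in $C$ and all their edges. We write $G[T]=G-(H\setminus T)$, and $\lambda(G)$ for the hedge connectivity, which is infinite if there is no hedge-cut.

For a set family $\mathcal A$, let $\tau(\mathcal A)$ be the minimum size of a hitting set, that is, a set meeting every member. For $S\subseteq V$, let $\mathcal A_S$ consist of the sets $H(e)$ of the edges with exactly one endpoint in $S$, and put $\tau_G(S)=\tau(\mathcal A_S)$. Then
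$$\lambda(G)=\min_{\emptyset\ne S\subsetneq V}\tau_G(S),\qquad \tau_G(S)\le |C|+\tau_{G-C}(S).$$

A *$p$-sample* contains each hedge independently with probability $p$. We associate with $p$ the *time* $s=-\ln(1-p^f)$, so that
$$\frac{ds}{dp}=\frac{fp^{f-1}}{1-p^f}.$$

**2.1 Merging.** Call $T\subseteq H$ *free* for $\mathcal A$ if it contains no member of $\mathcal A$. A hedge $h$ is *pivotal* if $T$ is free and $T+h$ is not. Let $\mathrm{piv}(T)$ be the number of pivotal hedges.

If $S$ is a component of $G[T]$, the pivotal hedges for $\mathcal A_S$ are those whose addition merges $S$ with another component. For disjoint hedges there are always $\tau_G(S)$ of them. With overlap there may be none, because every edge leaving $S$ may be missing two hedges. In that case, however, we can add one missing hedge and $S$ remains a component. Thus samples with few pivotal hedges can be charged to samples with more. The next lemma does this by a double count in the style of the local LYM inequality.

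LEMMA 2.1. *Let $\mathcal A$ be a family of sets of size at most $f$ with $\tau(\mathcal A)\ge d$. Let $T$ be a $p$-sample, where $0<p<1$, and let $W$ be a nonnegative function that is nondecreasing under inclusion. Then*
$$\mathbb E[W(T)\,\mathrm{piv}(T)]\ \ge\ d\,(1-p)\frac{ds}{dp}\cdot\mathbb E[W(T)\,\mathbf 1\{T\text{ is free}\}].$$

*Proof.* Write $q=1-p$. The *residues* of a free set $T$ are the inclusion-minimal sets among $\{A\setminus T:A\in\mathcal A\}$, counted without multiplicity. Let $r_j(T)$ be the number of residues of size $j$, with $r_j(T)=0$ if $T$ is not free. Put $M_j=\mathbb E[W(T)r_j(T)]$, and note that $r_1=\mathrm{piv}$. Residues are nonempty, and choosing one element from each gives a hitting set for $\mathcal A$. Hence
$$\sum_{j=1}^f M_j\ \ge\ d\cdot\mathbb E[W(T)\,\mathbf 1\{T\text{ is free}\}].\tag{2.1}$$

Fix $2\le j\le f$. Consider the triples $(T,R,h)$ in which $T$ is free, $R$ is a residue of $T$ of size $j$, and $h\in R$. Map such a triple to $(T',R')=(T+h,R-h)$. This map has three properties.

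1. *$T'$ is free.* Otherwise $A\setminus T=\{h\}$ for some $A\in\mathcal A$, contradicting the minimality of $R$.
2. *$R'$ is a residue of $T'$.* It has the form $A\setminus T'$. If $A'\setminus T'\subsetneq R'$ for some $A'\in\mathcal A$, then $A'\setminus T\subsetneq R$, again a contradiction.
3. *Each pair $(T',R')$ has at most $f-j+1$ preimages.* A preimage is determined by $h\in T'$. Fix $A\in\mathcal A$ with $A\setminus T'=R'$. If $h\notin A$, then $A\setminus(T'-h)=R'$, so $R'+h$ is not a residue of $T'-h$. Thus $h\in A\cap T'$, and $|A\cap T'|\le f-(j-1)$.

The probability of $T'$ is $p/q$ times that of $T$, and $W(T')\ge W(T)$. Summing over all triples gives
$$j\cdot\frac pq\cdot M_j\le(f-j+1)M_{j-1}.$$
By induction, $M_j\le\frac{M_1}{f}\binom fj(q/p)^{j-1}$. Therefore
$$\sum_{j=1}^fM_j\le\frac{M_1}{f}\cdot\frac pq\left(\Big(1+\frac qp\Big)^f-1\right)=M_1\cdot\frac{1-p^f}{qfp^{f-1}}.$$
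Together with (2.1), this proves the lemma. ∎

Let $N=N(T)$ be the number of components of $G[T]$. Let $N_d$ be the number of these components $S$ with $\tau_G(S)\ge d$.

LEMMA 2.2. *Let $T$ be the $p$-sample at time $s>0$. For all $d,\beta>0$,*
$$\frac{d}{ds}\mathbb E[N]\le-\frac d2\,\mathbb E[N_d]\qquad\text{and}\qquad\frac{d}{ds}\mathbb E[N^{-\beta}]\ge\frac{\beta d}{2}\,\mathbb E[N^{-\beta-1}N_d].$$

*Proof.* Let $w$ be a nonnegative, nonincreasing function on the positive integers. For each nonempty $S$ with $\tau_G(S)\ge d$, apply Lemma 2.1 to $\mathcal A_S$ with
$$W(T)=w(N(T))\cdot\mathbf 1\{S\text{ induces a connected subgraph of }G[T]\}.$$
Both factors are nondecreasing in $T$. The set $S$ is a component exactly when it induces a connected subgraph and $T$ is free for $\mathcal A_S$.

If $h$ is pivotal for $a$ components, then adding $h$ merges each of them with some other component, so $N(T)-N(T+h)\ge a/2$. Summing over $S$ therefore gives
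$$\mathbb E\Big[w(N)\sum_{h\notin T}\big(N(T)-N(T+h)\big)\Big]\ge\frac d2\,(1-p)\frac{ds}{dp}\cdot\mathbb E[w(N)N_d].\tag{2.2}$$
For any function $F$, differentiating the product measure gives the Margulis–Russo formula
$$\frac{d}{dp}\mathbb E[F(T)]=\frac1{1-p}\,\mathbb E\sum_{h\notin T}\big(F(T+h)-F(T)\big).$$
The first claim follows with $F=N$ and $w=1$. For the second, take $F=N^{-\beta}$ and $w(x)=x^{-\beta-1}$, and use the convexity bound $y^{-\beta}-x^{-\beta}\ge\beta x^{-\beta-1}(x-y)$. ∎

**2.2 Representatives.** Fix a hedge-cut $C$, and grow a sample that avoids $C$. The sample never becomes connected, so merging must eventually slow down. By Lemma 2.2, this happens only when many components $S$ have small $\tau_{G-C}(S)$. Such a component *represents* $C$, in the sense that $C$ and a few more hedges cut it off.

We need to compare elapsed time with the probability of avoiding $C$. Call a pair $(\eta,K)$, with $\eta\ge0$ and $K>0$, *admissible* if $1-p\ge e^{-\eta-Ks}$ for all $p\in[0,1)$.

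FACT 2.1. *The pair $(\ln f,1)$ is admissible. So is $(\eta,(2/\eta)^{f-1})$ for every $\eta\in(0,1]$.*

*Proof.* The first claim is the inequality $1-p^f\le f(1-p)$. For the second, let $t=-\ln(1-p)$. The same inequality gives $ds/dt\ge p^{f-1}$. When $t\ge\eta$, we have $p\ge1-e^{-\eta}\ge\eta/2$. Hence $s\ge(t-\eta)(\eta/2)^{f-1}$ for all $t$. ∎

The procedure in Figure 1 stops the sample at a random time and picks a random component.

> **Represent**$(G,\ell)$, for a real $\ell>0$
>
> 1. Draw $s$ from the exponential distribution with rate $K\ell$.
> 2. Let $T$ be a $p$-sample of the hedges of $G$, where $p=(1-e^{-s})^{1/f}$.
> 3. Return $T$ and a uniformly random component $S$ of $G[T]$.

*Figure 1: Finding a representative.*

LEMMA 2.3. *Let $(\eta,K)$ be admissible, let $\delta>0$, and put $\beta=4K/\delta$. Let $C$ be a hedge-cut with $|C|\le\ell$. Call the output of* **Represent**$(G,\ell)$ *good for $C$ if $T\cap C=\emptyset$ and $\tau_{G-C}(S)<\delta\ell$. Then*
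$$\mathbb E\big[N^{-\beta}\,\mathbf 1\{\text{good for }C\}\big]\ \ge\ \tfrac12\,e^{-\eta\ell}\,n^{-\beta}.$$
*In particular, the output is good with at least this probability. A good output has $S\ne V$ and $\tau_G(S)\le|C|+\delta\ell$.*

*Proof.* Condition on $s$ and on $T\cap C=\emptyset$. Then $T$ is a $p$-sample of the hedges of $G-C$, and $G[T]=(G-C)[T]$. Put $d=\delta\ell$, and define $N_d$ with respect to $G-C$. Under this conditioning, let
$$g(s)=\mathbb E[N^{-\beta}],\qquad b(s)=\mathbb E\big[N^{-\beta}(1-N_d/N)\big].$$
Thus $b(s)$ is the conditional expectation of $N^{-\beta}\mathbf 1\{\text{good for }C\}$.

Let $\kappa=\beta d/2=2K\ell$. Lemma 2.2, applied to $G-C$, gives $g'\ge\kappa(g-b)$. Equivalently, $(e^{-\kappa s}g)'\ge-\kappa e^{-\kappa s}b$. Since $n^{-\beta}\le g\le1$, integrating over $(0,\infty)$ yields
$$\int_0^\infty\kappa e^{-\kappa s}b(s)\,ds\ \ge\ n^{-\beta}.$$
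Given $s$, the sample avoids $C$ with probability $(1-p)^{|C|}\ge e^{-\eta\ell-K\ell s}$. So the expectation in the lemma is at least
$$\int_0^\infty K\ell e^{-K\ell s}\cdot e^{-\eta\ell-K\ell s}\,b(s)\,ds=\tfrac12e^{-\eta\ell}\int_0^\infty\kappa e^{-\kappa s}b(s)\,ds.$$
This proves the bound. The bound on the probability follows from $N^{-\beta}\le1$. Finally, $T\cap C=\emptyset$ implies that $G[T]$ is disconnected, so $S\neq V$. ∎

## 3 Random Contraction for Overlapping Hedges

In this section, we give a polynomial-time process that returns any fixed min-hedge-cut with probability $(f+\epsilon)^{-k}n^{-O(1)}$. We treat random real numbers as exact. Polynomially many bits suffice to make the resulting error negligible compared with our success probabilities.

**3.1 The Algorithm.** A representative $S$ of a min-hedge-cut $C$ need not be optimal itself. However, cutting off $S$ takes at least $k$ hedges, and it can be done with $C$ and at most $\delta k$ others. By guessing hedges on the edges leaving $S$, we therefore learn all but $\delta k$ hedges of $C$. We recurse to find the rest.

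Starting afresh in each recursive call would cost a factor $n^\beta$ per call, and $n^{O(\log k)}$ overall. Instead, we keep the contractions made so far. The weight $N^{-\beta}$ in Lemma 2.3 then pays for all later calls.

The algorithm is given in Figure 2. Its parameters are an admissible pair $(\eta,K)$ and a number $\delta\in(0,1/2]$. If a step cannot be carried out, it reports failure.

> **Contract**$(G,k)$
>
> 1. If $k=0$, return $\emptyset$. Otherwise, let $k'=\lfloor\delta k\rfloor$.
> 2. Let $(T,S)=$ **Represent**$(G,k)$.
> 3. Set $X=\emptyset$ and repeat $k$ times: take an edge $e$ leaving $S$ with $H(e)\cap X=\emptyset$, and add a uniformly random hedge of $H(e)$ to $X$.
> 4. Choose a uniformly random subset $Y\subseteq X$ of size $k-k'$.
> 5. Obtain $G'$ from $G-Y$ by identifying the vertices of each component of $G[T]$.
> 6. Return $Y\cup{}$**Contract**$(G',k')$.

*Figure 2: The contraction algorithm for overlapping hedges.*

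**3.2 The Analysis.** Let $\beta=4K/\delta$ and $B=fe^{\eta}2^{\mathrm H_2(\delta)}$, where $\mathrm H_2$ is the binary entropy function.

LEMMA 3.1. *If $\lambda(G)=k\ge1$, then* **Contract**$(G,k)$ *returns any fixed min-hedge-cut $C$ with probability at least $\frac1{2k}B^{-k/(1-\delta)}n^{-\beta}$.*

*Proof.* Define $\pi(0)=1$ and $\pi(k)=\frac12B^{-k}\pi(\lfloor\delta k\rfloor)$. We show by induction on $k$ that the success probability is at least $\pi(k)n^{-\beta}$. This is clear for $k=0$.

Let $k\ge1$, and condition on an output $(T,S)$ that is good for $C$. There is a set $Z$ of at most $k'$ hedges such that $C\cup Z$ hits $\mathcal A_S$.

Since $S\ne V$, we have $\tau_G(S)\ge k$. So Step 3 finds an edge whenever $|X|<k$. That edge has a hedge in $C\cup Z$, and such a hedge is chosen with probability at least $1/f$. Thus $X\subseteq C\cup Z$ with probability at least $f^{-k}$. In that case $|X\cap C|\ge k-k'$, and Step 4 gives $Y\subseteq C$ with probability at least
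$$\binom k{k'}^{-1}\ge2^{-\mathrm H_2(\delta)k}.$$

Suppose that $Y\subseteq C$. Since $T$ avoids $C$, every component of $G[T]$ lies within a component of $G-C$. Hence $C\setminus Y$ is a hedge-cut of $G'$, of size $k'$. Conversely, any hedge-cut of $G'$ together with $Y$ is a hedge-cut of $G$. So $\lambda(G')=k'$, and $C\setminus Y$ is a min-hedge-cut of $G'$. Since $G'$ has $N$ vertices, the recursive call returns $C\setminus Y$ with probability at least $\pi(k')N^{-\beta}$.

By Lemma 2.3, the overall success probability is at least
$$f^{-k}\,2^{-\mathrm H_2(\delta)k}\,\pi(k')\cdot\mathbb E\big[N^{-\beta}\mathbf 1\{\text{good for }C\}\big]\ \ge\ \pi(k)\,n^{-\beta}.$$
This completes the induction. The recurrence for $\pi(k)$ visits at most $1+\log_2k$ positive arguments, and their sum is at most $k/(1-\delta)$. The lemma follows. ∎

A run returns at most one set, so the reciprocal of this probability bounds the number of min-hedge-cuts. To find one, we try the budgets $0,1,2,\ldots$ in order. For each budget we repeat the algorithm $L$ times the corresponding reciprocal, and we stop at the first output that disconnects $G$. This never happens below $\lambda(G)$, and it happens at $\lambda(G)$ with probability at least $1-e^{-L}$. Infinite connectivity is detected beforehand by deleting all hedges.

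It remains to choose the parameters. With $\eta=\delta$ and $K=(2/\eta)^{f-1}$, the base $B^{1/(1-\delta)}$ tends to $f$ as $\delta\to0$. We fix $\delta$ so that it is at most $f+\epsilon/2$, which leaves room to absorb the factor $2k$. With $\delta=1/2$ and $(\eta,K)=(\ln f,1)$, we get $B=2f^2$ and $\beta=8$.

THEOREM 3.1. *Fix $f\ge1$ and $\epsilon>0$. A hedge graph with overlap $f$ and hedge connectivity $k$ has at most $(f+\epsilon)^kn^{O(1)}$ min-hedge-cuts. With high probability, one can be found in time $(f+\epsilon)^kL^{O(1)}$. The exponents depend only on $f$ and $\epsilon$. If $f$ is part of the input, a min-hedge-cut can be found with high probability in time $(2f^2)^{2k}L^{O(1)}$, with an absolute exponent.*

The base in the count is optimal. Two vertices joined by $k$ parallel edges, each in $f$ hedges of its own, have $f^k$ min-hedge-cuts.

**Approximation.** For an approximate answer, the representative alone suffices. In Lemma 2.3, take
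$$\ell=k,\qquad\delta=\epsilon/f,\qquad\eta=\min\{1,((\ln n)/k)^{1/f}\},\qquad K=(2/\eta)^{f-1}.$$
For fixed $f$ and $\epsilon$,
$$\eta k+\beta\ln n=O\big(k^{1-1/f}\log^{1/f}n+\log n\big).$$
So a number of runs exponential in this quantity produces a set $S\ne V$ with $\tau_G(S)\le(1+\epsilon/f)k$. The union of a maximal collection of disjoint members of $\mathcal A_S$ is then a hedge-cut of size at most $f\tau_G(S)\le(f+\epsilon)k$. Since $k$ is unknown, we try $\ell=1,2,\ldots$ and stop on finding a hedge-cut of size at most $(f+\epsilon)\ell$.

THEOREM 3.2. *For fixed $f$ and $\epsilon>0$, a hedge-cut of size at most $(f+\epsilon)k$ can be found with high probability in time $\exp\big(O(k^{1-1/f}\log^{1/f}n)\big)\,L^{O(1)}$.*

We do not know whether a factor depending only on $f$ can be achieved in polynomial time when $f\ge2$.

## 4 Random Sampling of Overlapping Hedges

In this section, $k\ge1$ is an integer and $0<p<1$. We first bound the probability of disconnection, and then the connectivity of the sample.

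**4.1 Reliability.** Suppose that $\lambda(G)\ge k$. If $N\ge2$, then every component is a proper subset of $V$, so $N_k=N$. Hence $N_k\ge N-1$ always, and Lemma 2.2 gives
$$\frac d{ds}\mathbb E[N-1]\le-\frac k2\,\mathbb E[N-1].$$
It follows that $\mathbb E[N-1]\le(n-1)e^{-ks/2}$. Markov's inequality now gives the next theorem.

THEOREM 4.1. *If $G$ has overlap $f$ and hedge connectivity at least $k$, and $T$ is a $p$-sample, then $G[T]$ is disconnected with probability at most $(n-1)(1-p^f)^{k/2}$.*

Thus the sample is connected with probability tending to 1 whenever $n(1-p^f)^{k/2}\to0$. This threshold is exact. For even $k$, take an $n$-cycle with $k/2$ parallel edges between consecutive vertices, each edge in $f$ hedges of its own. Its hedge connectivity is $k$. Its $n$ bundles fail independently with probability $(1-p^f)^{k/2}$, and any two failures disconnect it. So it is disconnected with probability tending to 1 whenever $n(1-p^f)^{k/2}\to\infty$.

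**4.2 A Single Cut.** With overlap, the value of a sampled cut is a hitting number rather than a sum of independent variables. Even one cut therefore needs an argument. Define
$$\mu(p)=\begin{cases}kp^f&\text{if }f\le2,\\[2pt] \dfrac{kp^f}{1+(f-1)p^f}&\text{if }f\ge3.\end{cases}$$
Write $\mathcal A[U]$ for the family of members of $\mathcal A$ contained in $U$. For $f=2$ we use a form of Hajnal's lemma [12], whose short proof we include.

FACT 4.1. *If all members of $\mathcal A$ have size 1 or 2, then at most $2\tau(\mathcal A)$ elements belong to some minimum hitting set.*

*Proof.* Let $Q$ and $I$ be the union and intersection of a nonempty collection of minimum hitting sets. We show by induction on the size of the collection that $|Q|+|I|\le2\tau(\mathcal A)$. For one set this is an equality.

Add another minimum hitting set $X$. A member of $\mathcal A$ that misses $X\cap Q$ contains an element outside $Q$. It must then have a second element that lies in every earlier hitting set, and hence in $I$. So $(X\cap Q)\cup I$ is a hitting set. Its size is at least $|X|$, which gives $|I\setminus X|\ge|X\setminus Q|$. The intersection thus loses at least as many elements as the union gains. ∎

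LEMMA 4.1. *Let $\mathcal A$ be a family of sets of size at most $f$ with $\tau(\mathcal A)\ge k$. Let $U$ be a $p$-sample and $\mu=\mu(p)$. For every $\gamma\in(0,1)$,*
$$\Pr\big[\tau(\mathcal A[U])\le(1-\gamma)\mu\big]\le e^{-\gamma^2\mu/2}.$$

*Proof.* We may assume that $\emptyset\notin\mathcal A$, since otherwise $\tau(\mathcal A[U])$ is infinite. In each of two cases, we bound the probability by $\Pr[Z\le(1-\gamma)\mu]$ for a binomial variable $Z$ of mean at least $\mu$. The Chernoff bound then finishes the proof.

**Case 1: $f=2$.** Give the hedges independent exponential lifetimes of rate 1, and let $U_t$ be the set alive at time $t$. At $t=\ln(1/p)$ this is a $p$-sample. The death of a hedge lowers $\tau(\mathcal A[U_t])$ by at most one, and lowers it only if that hedge lies in a minimum hitting set. By Fact 4.1, the process leaves the value $i$ at rate at most $2i$.

Compare it with the death process that starts at $k$ and moves from $i$ to $i-1$ at rate exactly $2i$. Couple the two so that, whenever they are equal, a drop in the first forces a drop in the second. The first then never falls below the second. At time $\ln(1/p)$, the second has distribution $\mathrm{Bin}(k,p^2)$.

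**Case 2: $f\ne2$.** Here $\mu=kp^f/(1+(f-1)p^f)$, also when $f=1$. Start with $X=\emptyset$. While some $A\in\mathcal A$ misses $X$, perform the following *trial*. Examine the hedges of $A$ one at a time. If one is found to lie outside $U$, stop and add it to $X$. Otherwise the trial *succeeds*, and we add all of $A$ to $X$.

Every hedge known to lie outside $U$ is in $X$. So each trial succeeds with probability at least $p^f$, whatever happened before. The successful sets are disjoint members of $\mathcal A[U]$.

Let $j=\lfloor(1-\gamma)\mu\rfloor$, and suppose that $\tau(\mathcal A[U])\le j$. Then there are at most $j$ successes. The final $X$ hits $\mathcal A$, so it has at least $k$ elements, and there are at least $t=k-(f-1)j$ trials. The probability that there are at least $t$ trials, with at most $j$ successes among the first $t$, is at most $\Pr[\mathrm{Bin}(t,p^f)\le j]$. This binomial has mean $tp^f\ge(k-(f-1)\mu)p^f=\mu$. ∎

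**4.3 Sampling.** We now pass from one cut to all cuts. Suppose that the sample $U$ has a small hedge-cut. Running **Represent** *inside the sample* then finds a small cut with reasonable probability. That cut is chosen from a thin subsample of $U$, so it is nearly independent of $U$. By Lemma 4.1, such a cut is very unlikely to be small. Comparing the two estimates bounds the probability of the supposition.

THEOREM 4.2. *Let $G$ have overlap $f$ and hedge connectivity at least $k$. Let $U$ be a $p$-sample, $\mu=\mu(p)$, and $\epsilon\in(0,1)$. Then*
$$\Pr\big[\lambda(G[U])\le(1-\epsilon)\mu\big]\le4n^\beta e^{-\epsilon^2\mu/(24f)},\qquad\text{where }\ \beta=\frac{16}\epsilon\Big(\frac{48f}{\epsilon^2}\Big)^{f-1}.$$
*In particular, the probability is at most $1/n$ if $kp^f\ge c_f\,\epsilon^{-(2f+1)}\ln n$, where $c_f$ depends only on $f$.*

*Proof.* Let $P$ be the probability in question. Set
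$$\delta=\frac\epsilon4,\qquad\eta=\frac{\epsilon^2}{24f},\qquad K=(2/\eta)^{f-1},\qquad\rho_0=\frac{\epsilon}{4f}.$$
Then $\beta=4K/\delta$ and $\rho_0\ge2\eta$. Draw $U$, and let $(T,S)=$ **Represent**$(G[U],\mu)$. Let $\mathcal E$ be the event that $S\ne V$ and $\tau_{G[U]}(S)\le(1-3\epsilon/4)\mu$.

For each $U$ with $\lambda(G[U])\le(1-\epsilon)\mu$, apply Lemma 2.3 to a min-hedge-cut of $G[U]$. This gives
$$\Pr[\mathcal E]\ge P\cdot\tfrac12e^{-\eta\mu}n^{-\beta}.\tag{4.3}$$

For an upper bound, let $\rho$ be the sampling probability chosen by **Represent**. It is independent of $U$. Since $K\rho_0^{f-1}\ge1$,
$$\Pr[\rho>\rho_0]=(1-\rho_0^f)^{K\mu}\le e^{-\rho_0\mu}\le e^{-2\eta\mu}.$$

Now condition on a value $\rho\le\rho_0$, on $T$, and on a component $S\ne V$. Given $T$, the choice of $S$ is independent of $U$. So $U$ contains $T$, and contains each other hedge independently with probability
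$$\frac{p(1-\rho)}{1-p\rho}\ \ge\ p':=(1-\rho_0)p.$$
In particular, $U$ stochastically dominates a $p'$-sample. We have
$$\mu(p')\ge(1-\rho_0)^f\mu\ge(1-\epsilon/4)\mu,$$
and hence $(1-3\epsilon/4)\mu\le(1-\epsilon/2)\mu(p')$. Since $\tau(\mathcal A_S)\ge k$ and $\tau(\mathcal A_S[U])$ is nondecreasing in $U$, Lemma 4.1 bounds the conditional probability of $\mathcal E$ by
$$e^{-\epsilon^2\mu(p')/8}\le e^{-3\epsilon^2\mu/32}\le e^{-2\eta\mu}.$$
Thus $\Pr[\mathcal E]\le2e^{-2\eta\mu}$. Comparing with (4.3) gives $P\le4n^\beta e^{-\eta\mu}$. The last claim follows from $\mu\ge kp^f/f$. ∎

For two vertices joined by $k$ edges, each in $f$ hedges of its own, the sampled connectivity has distribution $\mathrm{Bin}(k,p^f)$. So $\mu(p)$ is the best possible leading term for $f\le2$, and it is asymptotically best possible for $f\ge3$ as $p\to0$. We have not optimized the dependence on $\epsilon$.

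In an ordinary graph with vertex failures, an edge depends on its two endpoints. This resembles overlap 2, except that failed vertices need not stay connected. A small dominating set bridges the difference.

COROLLARY 4.1. *Let $\Gamma$ be a $k$-vertex-connected graph on $n$ vertices, and let $U$ contain each vertex independently with probability $p$. Let $\epsilon\in(0,1)$, and suppose that $kp^2\ge c\,\epsilon^{-5}\ln n$ for a large enough absolute constant $c$. With probability at least $1-1/n$, the subgraph induced by $U$ has vertex connectivity at least $(1-\epsilon)kp^2$.*

*Proof.* Let $V$ be the vertex set. For each dominating set $D$, fix a map $\phi:V\to D$ that is the identity on $D$ and sends every other vertex to a neighbor. Define a hedge graph $G_D$ with vertex set $D$ and hedge set $V\setminus D$. For each edge $uv$ of $\Gamma$, it has an edge $\phi(u)\phi(v)$ lying in the hedges $\{u,v\}\setminus D$.

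For $X\subseteq V\setminus D$, the graph $G_D-X$ is connected if and only if $\Gamma-X$ is. Indeed, $\phi$ maps walks of $\Gamma-X$ to walks of $G_D-X$. Conversely, a surviving edge of $G_D$ lifts to the walk $\phi(u),u,v,\phi(v)$, and $D$ dominates $\Gamma-X$. So $G_D$ has overlap 2 and $\lambda(G_D)\ge k$.

Put $m=kp^2$. Except with probability $ne^{-\epsilon^2kp/8}$, every vertex has at least $(1-\epsilon/2)kp$ neighbors in $U$. Let $\mathcal B$ be the event that this degree condition holds and that deleting some $J\subseteq U$ with $|J|\le(1-\epsilon)m$ disconnects the subgraph induced by $U$. It suffices to show that $\Pr[\mathcal B]\le1/(2n)$.

Let $D$ contain each vertex of $U$ independently with probability $\rho=\epsilon^2/1536$. Let $\mathcal F$ be the event that $D$ is dominating and $\lambda(G_D[U\setminus D])\le(1-\epsilon)m$.

Fix $U\in\mathcal B$ and a corresponding $J$. The set $D$ avoids $J$ with probability at least $e^{-2\rho m}$. Every vertex has at least $\epsilon kp/2$ neighbors in $U\setminus J$. So, independently, $D\setminus J$ is dominating with probability at least $1-ne^{-\rho\epsilon kp/2}\ge1/2$. If both events occur, then $J$ is a hedge-cut of $G_D[U\setminus D]$. Hence
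$$\Pr[\mathcal F]\ge\tfrac12e^{-2\rho m}\Pr[\mathcal B].$$

On the other hand, given $D$, the set $U\setminus D$ is a $p'$-sample of $V\setminus D$ for some $p'\ge(1-\rho)p$. Then $kp'^2\ge(1-\epsilon/2)m$, and so $(1-\epsilon)m\le(1-\epsilon/2)kp'^2$. Theorem 4.2, with $f=2$ and error $\epsilon/2$, gives
$$\Pr[\mathcal F]\le n^{O(\epsilon^{-3})}e^{-\epsilon^2m/384}=n^{O(\epsilon^{-3})}e^{-4\rho m}.$$
Therefore $\Pr[\mathcal B]\le n^{O(\epsilon^{-3})}e^{-2\rho m}\le1/(2n)$ when $c$ is large enough. ∎

The leading constant is optimal, as shown by two $k$-cliques joined by a perfect matching [2].

## 5 A Lower Bound for Overlapping Hedges

Vertex cover can be solved in time $1.2738^k$ times a polynomial [5]. One might hope that overlap 2 is no harder. In this section, we show that the base in Theorem 3.1 cannot be lowered for any $f\ge2$. We assume the randomized form of SETH [13]. It implies that for no $\gamma>0$ does a bounded-error algorithm decide the satisfiability of $r$-variable CNF formulas $\varphi$ in time $2^{(1-\gamma)r}|\varphi|^{O(1)}$.

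The construction has two parts. Spanning trees force every hedge-cut of size $k$ to encode an assignment. The remaining edges form a branching program that evaluates the formula. Every node of a deterministic program leads to a sink under every assignment, so no part of the program can be cut off by accident.

**Encoding.** Fix a constant $b$, and let $a=\lceil b/\log_2f\rceil$, so that $2^b\le f^a<f2^b$. Split the variables of $\varphi$ into $\lceil r/b\rceil$ blocks of size $b$, padding the last block. Encode each block by $a$ variables with values in $[f]$, through a fixed surjection $[f]^a\to\{0,1\}^b$. This gives $k=a\lceil r/b\rceil$ variables $x_1,\ldots,x_k$, and
$$f^k=O\big(2^{(1+(\log_2f)/b)\,r}\big).\tag{5.4}$$

A *branching program* is a directed acyclic graph with a start node and two sinks, *accept* and *reject*. Each non-sink node $v$ reads a variable $x_i$ and has a successor $v_c$ for each value $c\in[f]$. A literal of $\varphi$ can be evaluated by a decision tree of constant size that reads the $a$ variables of its block. Evaluating the clauses in order, literal by literal, gives a program of size $O(|\varphi|)$. It accepts $x\in[f]^k$ exactly when $x$ encodes a satisfying assignment. We may assume that the start node is not a sink.

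**The Hedge Graph.** The vertices are the nodes of the program, with the start node and *accept* identified. The hedges are the pairs $(i,c)\in[k]\times[f]$. There are two kinds of edges.

- For each $i\in[k]$, add a spanning tree whose edges all lie in the $f$ hedges $(i,1),\ldots,(i,f)$.
- For each node $v$ reading $x_i$ and each $c\in[f]$, add an edge $vv_c$ that lies in the $f-1$ hedges $(i,c')$ with $c'\ne c$.

The resulting hedge graph has overlap $f$ and polynomial size.

LEMMA 5.1. *Its hedge connectivity is at least $k$, with equality if and only if $\varphi$ is satisfiable.*

*Proof.* A hedge-cut must contain a hedge $(i,c)$ for every $i$, since otherwise the $i$th spanning tree survives. So it has at least $k$ hedges. If it has exactly $k$, it is $C_x=\{(i,x_i):i\in[k]\}$ for some $x\in[f]^k$.

The failure of $C_x$ destroys all the spanning trees. At a node $v$ reading $x_i$, the edge $vv_c$ survives exactly when $c=x_i$. Before the identification, the surviving edges therefore form two trees that cover all nodes, one containing each sink. The start node lies in the tree of *accept* exactly when the program accepts $x$. In that case, the identification leaves two components. Otherwise it joins the two trees. Hence $C_x$ is a hedge-cut if and only if the program accepts $x$. ∎

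Now let $\epsilon\in(0,1)$, and write $f-\epsilon=f^{1-\gamma}$ with $0<\gamma<1$. Choose $b$ so that $(1-\gamma)(1+(\log_2f)/b)<1$. By Lemma 5.1 and (5.4), an algorithm running in time $(f-\epsilon)^kL^{O(1)}$ would decide satisfiability in time $2^{(1-\gamma')r}|\varphi|^{O(1)}$ for some $\gamma'>0$.

THEOREM 5.1. *Assume randomized SETH. For every $f\ge2$ and $\epsilon\in(0,1)$, no bounded-error algorithm decides in time $(f-\epsilon)^kL^{O(1)}$ whether a hedge graph with overlap $f$ has a hedge-cut of size at most $k$.*
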